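# Herding a Cohesive Swarm by Evaporation: A Sharp Leader-Mass Threshold for Short-Range Interactions and Weak Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much leader mass is needed to drive interacting, diffusing followers to a smooth positive target density from every initial density. We work in the limit where the range $\varepsilon$ of the follower–follower interactions and the diffusion coefficient $D$ vanish, with $D\ge\varepsilon^{1/4}$. In this limit the target is feasible with a vanishing leader mass, while the cohesive force in a swarm diverges. On the circle, for Morse interactions and a leader interaction length $\ell\ge\pi$, we find the exact threshold, which is set by the binding energy of the swarm. Above it, three successive static leader configurations give global convergence, although a bound swarm takes a time exponential in $1/D$ to dissolve. Below it, a bound swarm survives forever under every leader motion. In higher dimensions we prove the same law up to constants, with necessity restricted to purely attractive interactions.

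## I. Introduction

In leader–follower density control, a controlled population shapes the distribution of an uncontrolled one through interaction forces. The first design question is how many leaders the task requires.

Di Lorenzo, Maffettone and di Bernardo [1] answer the static version of this question for interacting followers. They characterize the leader masses for which a target is *feasible*, meaning that it can be made a steady state. They also prove local convergence under a smallness condition on the interactions. They leave open *herdability in the continuum*: which targets can be reached from a given initial state, and with how much control authority.

The two questions differ when followers are cohesive, because followers that have collapsed into a swarm must first be released. It is natural to expect that the leaders must overcome the cohesive force. For the Morse kernels of [1], that force is of order $1/\varepsilon$ when the interaction range $\varepsilon$ is small, so no fixed ratio of leaders to followers would suffice.

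We show that noise changes the answer. Followers occasionally evaporate from the swarm, and the leaders need only keep them from returning. On the circle, under the assumptions stated in the abstract, the boundary of herdability is

$$
M^L\,\ell\tanh\frac{\pi}{2\ell}+D\log\frac1\varepsilon=M^F E .
$$

Here $M^L$ and $M^F$ are the leader and follower masses, and $E$ is an explicit binding energy that does not depend on $\varepsilon$.

### A. Related works and main contributions

Feasibility and global convergence for non-interacting followers were studied in [2], and herdability of finite non-cohesive populations in [3]. The closest obstruction to control is the "black hole" of Piccoli, Pouradier Duteil and Trélat [4]. It concerns noiseless, directly actuated agents, and compares the control bound with the attractive force. Splitting a population with a few leaders is treated by optimal control in [5]. Local stabilization of directly actuated noisy swarms is studied in [6].

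Without control, condensation in McKean–Vlasov equations is analyzed in [7], [8], and mass exchange between clusters in [9]. The profile of a one-dimensional Morse swarm is due to Bernoff and Topaz [10].

Our proofs borrow several classical ideas: Freidlin–Wentzell estimates [12], regularized distances [13], comparison by rearrangement [15], and small-mass regularity as used in chemotaxis [16].

The contributions, all in the limit described above, are the following.

1. A three-stage strategy that converges globally for general short-range potentials, with a leader mass that is independent of the size of the cohesive force.
2. A converse that holds for all times and all leader motions. On the circle with $\ell\ge\pi$ it matches the first result exactly, for Morse and for attractive potentials.
3. Bounds of the same form in higher dimensions, with the converse proved for attractive potentials.

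Section II states the problem and Section III gives the threshold. Sufficiency is proved in Section IV and necessity in Section V. Section VI treats higher dimensions, and Section VII concludes.

## II. Model and Problem Statement

On $\mathcal S=\mathbb R/2\pi\mathbb Z$, the model of [1] is

$$
\rho^L_t+[\rho^Lu]_x=0,\qquad
\rho^F_t+\big[\rho^F(f^{FL}*\rho^L+f^{FF}*\rho^F)\big]_x=D\rho^F_{xx}. \tag{1}
$$

The masses $M^L,M^F>0$ are fixed, and the leader velocity $u$ is unconstrained. The kernels are $f^{FL}=-G'$ and $f^{FF}=-W'$, where

$$
G(x)=\ell\sum_n e^{-|x+2\pi n|/\ell},\qquad
W(x)=\sum_n w\Big(\frac{x+2\pi n}{\varepsilon}\Big). \tag{2}
$$

Throughout, $w$ is even and Lipschitz, with $|w(y)|+|\nabla w(y)|\le Ce^{-c|y|}$. The Morse kernel of [1], with lengths $\ell_r=\varepsilon\lambda_r$ and $\ell_a=\varepsilon\lambda_a$, corresponds to

$$
w(y)=e^{-|y|/\lambda_r}-\zeta e^{-|y|/\lambda_a},\qquad 0<\lambda_r<\lambda_a,\quad \zeta\ge0. \tag{3}
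$$

We call $w$ *attractive* if it is radial and, away from the origin, is $C^2$ with positive radial derivative.

The height of the leader potential on the circle and the binding energy of the followers are

$$
H_\ell=G(0)-G(\pi)=\ell\tanh\frac{\pi}{2\ell},\qquad
E=\sup_\mu\Big(-\iint w(y-z)\,d\mu(y)\,d\mu(z)\Big)\ge0. \tag{4}
$$

The supremum is over probability measures on the whole space.

### A. Problem Statement

Fix a smooth positive target $\bar\rho^F$ of mass $M^F$.

**Definition 1 (Herdability).** The target is *herdable* if, for every initial follower density, some leader motion gives $\|\rho^F(\cdot,t)-\bar\rho^F\|_2\to0$ as $t\to\infty$.

We consider any sequence of parameters with

$$
\varepsilon\to0,\qquad D\to0,\qquad D\ge\varepsilon^{1/4},\qquad D\log\varepsilon^{-d}\to\theta\in[0,\infty]. \tag{5}
$$

The dimension is $d=1$ until Section VI, but we keep it in the notation so that the proofs can be reused.

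In the proofs, set $\rho=\rho^F/M^F$, $\sigma=\rho^L/M^L$ and $\kappa=M^L/M^F$, and rescale time by $M^F$. This divides $D$ and $\theta$ by $M^F$ and preserves (5). Keeping the same symbols, we obtain

$$
\rho_t=\nabla\cdot(J-\rho v),\qquad J=D\nabla\rho+\rho\nabla U,\qquad U=W*\rho,\qquad v=-\nabla V,\qquad V=\kappa G*\sigma. \tag{6}
$$

The drift is bounded, so (6) is well posed for every measurable family of probability measures $\sigma(\cdot,t)$. Its solution is the law of a single follower,

$$
dX=(v-\nabla U)(X,t)\,dt+\sqrt{2D}\,d\mathsf B .
$$

We will use two identities. Since $\nabla W$ is odd, every vector field $\xi$ satisfies

$$
\int\xi\cdot\nabla U\,\rho=\frac12\iint(\xi(x)-\xi(y))\cdot\nabla W(x-y)\,\rho(x)\rho(y),
\qquad\text{where } |x|\,|\nabla W(x)|\le C. \tag{7}
$$

The free energy $\mathcal F=D\int\rho\log\rho+\frac12\int U\rho$ satisfies

$$
\dot{\mathcal F}=-\int|J|^2/\rho+\int J\cdot v. \tag{8}
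$$

Constants $c,C$ are independent of $\varepsilon$, of time and of the leader motion. Terms $o(1)$ are uniform in time and in the leader motion.

## III. Herdability Analysis

**Theorem 1 (Herdability threshold).** Consider (1) on the circle under (5). The following hold for all sufficiently small $\varepsilon$.

1. If $M^LH_\ell+\theta>M^FE$, the target is herdable.
2. Suppose $M^LH_\ell+\theta<M^FE$, $\ell\ge\pi$, and $w$ is either the Morse potential (3) or attractive. Then there is a smooth initial density with the following property. Under every leader motion and at every time, all but a fraction $o(1)$ of the followers lie in an interval of length $O(\varepsilon)$. In particular, the target is not herdable.

*Proof.* The first statement follows from Section IV-A and Theorem 2. The second is Theorem 3. ∎

**Remark 1 (Physical interpretation).** A follower that leaves the swarm pays the binding energy $M^FE$. It gains $\theta$ in entropy by moving from a region of size $\varepsilon$ to one of size one. The leaders can offer a further gain of $M^LH_\ell$.

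**Remark 2 (Feasibility and herdability).** Every fixed $M^L>0$ makes the target feasible for small $\varepsilon$, as Section IV-A shows. The obstruction in Theorem 1 is therefore invisible to the feasibility test of [1].

The next lemma describes the swarm that causes the obstruction. It is proved in the Appendix.

**Lemma 1 (The bound swarm).** For the Morse potential, $E=0$ if $\zeta\le\lambda_r/\lambda_a$, and $E=\zeta-1$ if $\zeta\ge\lambda_a/\lambda_r$. In between,

$$
E=\frac{\zeta\lambda_a-\lambda_r}{h+\lambda_a+\lambda_r},\qquad
k^2=\frac{\zeta\lambda_a-\lambda_r}{\lambda_a\lambda_r(\lambda_a-\zeta\lambda_r)},\qquad
\cot kh=\frac{k\lambda_a\lambda_r(\zeta-1)}{\zeta\lambda_a-\lambda_r}, \tag{9}
$$

with $0<kh<\pi$. Now let $w$ be attractive, or one-dimensional Morse with $E>0$.

(a) Up to translation, (4) has exactly one compactly supported maximizer $\mu_*$. When centered, it is symmetric and supported in a ball of radius $h\ge0$. The potential $U_*=w*\mu_*$ is radial, equals $-E$ at radius $h$, and increases to $0$ with positive derivative beyond $h$.

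(b) Let $\tilde\rho_n$ be probability densities on tori whose size tends to infinity, converging weakly to a compactly supported probability measure $\mu$. Suppose $D_n\to0$ and $\|D_n\nabla\tilde\rho_n+\tilde\rho_n\nabla w*\tilde\rho_n\|_1\to0$. Then $\mu$ is a translate of $\mu_*$.

### A. Example

With $M^L+M^F=1$, the critical leader mass is $(E-\theta)_+/(E+H_\ell)$. Take $\ell=\pi$, as in [1], so that $H_\ell\approx1.45$, and let $\theta=0$.

The weak kernel of [1] has $\lambda_a/\lambda_r=2$ and $\zeta=1$. It gives $E\approx0.19$ and a critical mass of about $0.12$. The strong kernel has $\lambda_a/\lambda_r=7.5$ and $\zeta=2$. It gives $E\approx1.31$ and a critical mass of about $0.47$. These are limiting values for those kernel shapes, not predictions at the finite ranges simulated in [1].

## IV. Control Design

The strategy gathers the followers in one well. It then raises that well above a second one, so that the swarm evaporates and collects below as a gas. Finally it shapes the gas into the target. The main difficulty is to show that no new swarm forms during the very long second stage.

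### A. Leader Control Design

Put $b=(E-\theta)_+$. We use two potentials $V_i=\kappa G*\sigma_i$, with $\sigma_i$ smooth, positive and independent of $\varepsilon$. Their critical points must be nondegenerate, and:

- **(V1)** $V_1$ has its minimum at $0$, and its other critical values exceed $V_1(0)+b$.
- **(V2)** $V_2$ has exactly two local minima, $0$ and $x_*$, with $V_2(0)-V_2(x_*)>b$.

On the circle, these exist whenever $\kappa H_\ell>b$. Indeed, $G''=G/\ell^2-2\delta_0$, so point leaders generate a potential that is strictly convex between leaders. Take $\sigma_1=\delta_\pi$ and $\sigma_2=\frac12(\delta_{-s}+\delta_s)$. The required gaps are then $\kappa H_\ell$ and $\kappa(G(s)-G(\pi-s))$, and both exceed $b$ for small $s$.

At each leader the one-sided slopes are nonzero and of opposite sign. A narrow mollification therefore turns each corner into a single nondegenerate maximum. Mixing in a small uniform component makes the densities positive.

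The third potential is, up to a constant,

$$
V_3=-D\log\bar\rho-W*\bar\rho,\qquad \bar\rho=\bar\rho^F/M^F.
$$

It tends to zero in every $C^k$. The Fourier coefficients of $G$ are positive multiples of $(1+\ell^2|n|^2)^{-(d+1)/2}$. Hence, for small $\varepsilon$, $V_3$ is generated by a smooth density $\sigma_3$ close to uniform. This is the static leader profile of [1].

### B. Follower Convergence Analysis

Let $\mathcal B_r(x)$ denote a ball, and let $\mathcal Q_r(x,t)=\mathcal B_r(x)\times[t-r^2/D,t]$. We use the following scaled form of the interior parabolic estimates [13]. Suppose the drift is at most $CD/r$ on $\mathcal Q_r(x,t)$, and $\mathcal B_r(x)$ carries mass at most $m$ at each time in it. Then, on $\mathcal B_{r/2}(x)$ at time $t$,

$$
\rho\le Cmr^{-d},\qquad [\rho]_{C^{1/2}}\le Cmr^{-d-1/2}. \tag{10}
$$

If $\rho$ initially vanishes on the ball, we may extend it there by zero to negative times.

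**Lemma 2 (Dilute followers).**

(a) If $|\nabla U|\le1$ on $\mathcal Q_D(x,t)$, then $\rho(x,t)\le CD^{-d}$ and $|\nabla U(x,t)|\le C\varepsilon^{1/8}$.

(b) Let $\varepsilon/D\le r\le D$. If $\mathcal B_{2r}(x)$ carries mass $O(D^2)$ throughout $[t-r^2/D,t]$, then $|\nabla U(x,t)|\le CD^2/r$.

*Proof.* (a) Apply (10) with $r=D$ and $m=1$. Since $\nabla W$ is odd,

$$
|\nabla U(x,t)|\le C\varepsilon^{d-1/2}D^{-d-1/2}+C\varepsilon^{-1}e^{-cD/\varepsilon}\le C\varepsilon^{1/8}.
$$

(b) For $z\in\mathcal Q_r(x,t)$, let $\delta(z)$ be the largest radius with $\mathcal Q_{\delta(z)}(z)\subset\mathcal Q_r(x,t)$. Choose $z$ maximizing $\delta(z)|\nabla U(z)|$, and write $\delta$ and $K$ for the two factors. Then $|\nabla U|\le2K$ on $\mathcal Q_{\delta/2}(z)$, so (10) applies at $z$ with radius $s=\min(\delta/2,D/K)$.

Split the convolution defining $\nabla U(z)$ into three parts: the ball of radius $s/2$, the rest of $\mathcal B_{2r}(x)$, and its complement. This gives

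$$
K\le CD^2/s+C\varepsilon^{-1}e^{-cr/\varepsilon}\le CDK+CD^2/\delta .
$$

Hence $\delta K\le CD^2$, which proves (b). ∎

By (a) and continuity, once $|\nabla U|\le1$ holds everywhere for a time $D$, it holds forever, whatever the leaders do. We then say that the followers are *dilute*.

**Lemma 3 (Rare events).** Let $dX=f(X,t)\,dt+\sqrt{2D}\,d\mathsf B$, with $f$ bounded and measurable.

(a) Suppose an added drift $a$, of *cost* $\frac14\int|a|^2dt\le A$, gives an event probability at least $1/2$. Without it, the event has probability at least $e^{-(A+o(1))/D}$.

(b) Suppose $f\cdot x/|x|\le-\phi(|x|)$ on $r_1\le|x|\le r_2$, where $r_1>0$ and $\phi>0$ is a fixed $C^1$ function. Put $H=\int_{r_1}^{r_2}\phi$. Let the nonincreasing function $q(s)$ bound the probability of avoiding $\mathcal B_{r_1}$ for a time $s$, starting from radius $r_2$ at any time. Then

$$
\mathbb P(|X_t|>r_2)\le\mathbb P(|X_0|>r_1)+e^{-(H-o(1))/D}\Big(1+\int_0^tq\Big). \tag{11}
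$$

The same bound holds for the union of two disjoint balls of this kind.

*Proof.* (a) The martingale in the Girsanov exponent has variance at most $2A/D$. By Chebyshev's inequality, the probability is at least $\frac14\exp(-A/D-2\sqrt{2A/D})$.

(b) Fix $\eta>0$ and put $\Phi(x)=\int_{r_1}^{|x|}\phi$. Let $\psi=\chi(\Phi)e^{(1-\eta)\Phi/D}$, where $\chi$ increases smoothly from $0$ to $1$ on $[0,\eta]$, and set $\psi=0$ on $\mathcal B_{r_1}$. For small $D$, the generator satisfies $\mathcal L\psi\le-\psi+e^{2\eta/D}$ on $\mathcal B_{r_2}$.

Call $X$ active from each visit to $\mathcal B_{r_1}$ until it next reaches radius $r_2$. Let $N(t)$ be the expected number of completed crossings, and let $g(t)=\mathbb E[\psi(X_t);\text{active}]$. Itô's formula gives

$$
dg+e^{(1-\eta)H/D}\,dN\le(-g+e^{2\eta/D})\,dt,\qquad g(0)=0 .
$$

So $g\le e^{2\eta/D}$. Since $\eta$ is arbitrary, $N$ grows by at most $e^{-(H-o(1))/D}$ in any unit interval.

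A path that starts in $\mathcal B_{r_1}$ and lies outside $\mathcal B_{r_2}$ at time $t$ has avoided $\mathcal B_{r_1}$ since its last crossing. The strong Markov property bounds the probability of this by $\int_0^tq(t-s)\,dN(s)$, which gives (11). For two balls, add the two crossing counts. ∎

The next lemma says that the large internal forces have little macroscopic effect.

**Lemma 4.** For every Lipschitz field $\xi$,

$$
\Big|\int\xi\cdot J\Big|\le CD\,\mathrm{Lip}(\xi)\,(1+\|J\|_1).
$$

*Proof.* Assume $\mathrm{Lip}(\xi)=1$. Take a periodic grid of mesh $s\asymp\varepsilon^{1/4}$, and thicken its faces into layers of width $s^2$. By averaging over translations, we can place it so that the $s^2$-neighborhood $\mathcal N$ of the layers has mass at most $Cs$.

Compose $\xi$ with a staircase map in each coordinate. This gives a field $\hat\xi$ that is locally constant off the layers, with $|\xi-\hat\xi|\le Cs$ and $\mathrm{Lip}(\hat\xi)\le C/s$. Replacing $\xi$ by $\hat\xi$ costs at most $Cs\|J\|_1$.

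The diffusion term for $\hat\xi$ is at most $CDs^{-1}\cdot s$. In (7), pairs farther apart than $s^2$ contribute $O(\varepsilon^{-1}e^{-c/\sqrt\varepsilon})$. Closer pairs contribute only if both points lie in $\mathcal N$, so their total is at most $Cs^{-1}\cdot s^2$. Finally, $s\le CD$. ∎

For a static potential $V$, the quantity $\mathcal F+\int V\rho$ decreases at the rate $\int|J+\rho\nabla V|^2/\rho$. At fixed $\varepsilon$ and for $t\ge1$, trajectories are uniformly positive and precompact in $C^0$. By LaSalle's principle they approach, in the uniform norm, the set of steady states

$$
D\log\rho+U+V=\lambda,\qquad\lambda\text{ constant}. \tag{12}
$$

**Lemma 5 (Steady states).** Let $V$ be fixed and smooth, with nondegenerate critical points. Let $\mathcal K$ be a compact set containing no critical point with $V\le\min V+b$. Then every solution of (12) satisfies $\rho\le e^{-c/D}$ on $\mathcal K$.

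*Proof.* Average (12) over a small ball around a minimum of $V$. Jensen's inequality and $\|U\|_1\le C\varepsilon^d$ give $\lambda\le\min V+o(1)$. Since $J=-\rho\nabla V$, Lemma 4 gives $\int|\nabla V|^2\rho\le CD$. Thus the mass concentrates at critical points.

Let $\nu$ be the restriction of $\rho$ to a small ball around a critical point in $\mathcal K$, and let $m$ be its mass. We claim that

$$
\int\nu\,(D\log\nu+W*\nu)\ge-bm-o(1). \tag{13}
$$

Partition space into cubes of side $L\varepsilon$. For a suitable translate of the partition, interactions between different cubes total at most $C/L$. A cube of mass $m_i\le1$ contributes at least

$$
-Em_i^2+Dm_i\log\frac{m_i}{(L\varepsilon)^d}.
$$

Fix $\delta>0$. If $m_i\ge\delta$, this is at least $-(b+o(1))m_i$. Otherwise it is at least $-E\delta m_i-D(L\varepsilon)^d$. Summing, and then letting $L\to\infty$ and $\delta\to0$, proves (13).

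There is mass $o(1)$ near the boundary of the ball, so we may replace $W*\nu$ by $U$ in (13). On the ball, $V\ge\min V+b+c$. By (12), the left side of (13) is then at most $-(b+c)m+o(1)$. Hence $m=o(1)$.

It follows that a neighborhood of $\mathcal K$ has mass $o(1)$, so $U=o(1)$ on $\mathcal K$. Since $V\ge\min V+c$ there, (12) gives the result. ∎

**Theorem 2 (Global convergence).** Assume (5), (V1) and (V2), and let $\varepsilon$ be small. For every initial density, applying $V_1$ and then $V_2$ for long enough, and $V_3$ thereafter, makes $\rho$ converge uniformly to $\bar\rho$.

*Proof.* Choose a small $r>0$ such that $(x-z)\cdot\nabla V_2(x)\ge c|x-z|^2$ on the disjoint balls $\mathcal B_{10r}(z)$, for $z\in\{0,x_*\}$.

*Stage 1: gathering.* By Lemma 5, under $V_1$ the density outside $\mathcal B_r(0)$ is eventually at most $e^{-c/D}$. By Lemma 2(b), $|\nabla U|=o(1)$ on $|x|\ge4r$ from then on. Wait one more unit of time, switch to $V_2$, and call this time $0$.

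*Stage 2: evaporation.* Fix a small $\eta>0$. Let $[0,T^*)$ be the maximal interval on which

$$
|\nabla U|\le\eta\quad\text{on }\{|x|\ge4r\}. \tag{14}
$$

We show that $T^*=\infty$.

Let $\mathcal C=\mathcal B_{4r}(0)\cup\mathcal B_{4r}(x_*)$. Lemma 3(b) applies between radii $4r$ and $5r$ around both minima, with some $H>0$ independent of small $\eta$.

The basins of the two minima under the gradient flow of $V_2$ have an open, dense union. So, from any point, an added drift of cost at most $H/3$ brings that flow into the interior of $\mathcal C$. By compactness, finitely many such drifts and a common time $T$ suffice. They still succeed under small noise and a drift perturbation of size $\eta$, if $\eta$ is small.

By Lemma 3(a), a follower therefore visits $\mathcal C$ in each period $T$ with probability at least $e^{-H/2D}$. Then (11) gives

$$
\rho\{5r\le|x|\le10r\}\le e^{-c/D}\qquad(t<T^*). \tag{15}
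$$

We now extend this smallness inward. Take $\psi\ge0$ equal to $(|x|-r)_+^3$ on $\mathcal B_{5r}(0)$ and cut off before radius $9r$. On $\mathcal B_{5r}(0)$ we have $\nabla\psi\cdot\nabla V_2\ge c\psi$. Lemma 4 and (15) give

$$
\frac d{dt}\int\psi\rho\le-c\int\psi\rho+CD\big(1+\|J+\rho\nabla V_2\|_1\big).
$$

The free energy is at most $C$ at time $0$, by (12), and is always at least $-C$. Hence $\int_0^\infty\|J+\rho\nabla V_2\|_1^2\,dt\le C$. It follows that $\int\psi\rho\le CD$, so

$$
\rho\{2r\le|x|\le10r\}\le CD .
$$

Repeat the argument with $(|x|-5r/2)_+^3$, using this mass bound in place of Lemma 4. The diffusion term is $O(D^2)$. By (7), the interaction term is $O(D^2)$ too, since up to an exponentially small error both points must lie in the annulus just estimated. Therefore

$$
\rho\{3r\le|x|\le10r\}\le CD^2 .
$$

Lemma 2(b) now gives $|\nabla U|=o(1)$ on $4r\le|x|\le9r$. Lemma 2(a) and (14) give the same on $|x|\ge9r$. This improves (14), so $T^*=\infty$.

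By (V2), Lemma 5 applies to the closed ball $\mathcal B_{10r}(0)$, where the density is therefore eventually at most $e^{-c/D}$. By Lemma 2(b) and (14), the followers are then dilute.

*Stage 3: shaping.* Switch to $V_3$. The followers stay dilute, so every limit point $\rho_\infty$ is a steady state bounded by $CD^{-d}$. Subtract the equations (12) for $\rho_\infty$ and $\bar\rho$, multiply by $\rho_\infty-\bar\rho$, and integrate:

$$
cD^{d+1}\|\rho_\infty-\bar\rho\|_2^2\le\|W\|_1\|\rho_\infty-\bar\rho\|_2^2\le C\varepsilon^d\|\rho_\infty-\bar\rho\|_2^2 .
$$

Since $D^{d+1}/\varepsilon^d\to\infty$, we conclude that $\rho_\infty=\bar\rho$. ∎

**Remark 3 (Leader velocities).** The followers become dilute in finite time and with a strict margin. We may therefore replace the switches by fast linear interpolations between positive densities. The resulting path solves the leader equation in (1) with $u=\sigma^{-1}\nabla(-\Delta)^{-1}\sigma_t$. The same applies to the transition from any smooth positive initial leader density.

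## V. Persistence of the Swarm Below the Threshold

We now allow arbitrary measurable leader motions, which include all trajectories generated by feedback. Moving leaders do work on the followers, so free energy alone cannot give an obstruction. Instead we compare the rates at which followers leave and rejoin the swarm.

### A. Moving and Static Barriers

The key fact is that, for $\ell\ge\pi$, no leader motion confines a follower at a higher cost than a static barrier does.

**Lemma 6.** Let $d=1$, $\ell\ge\pi$ and $\eta>0$. There is $T=T(\kappa,\ell,\eta)$ with the following property. Take any $x_0\in\mathbb R$ and any leader motion whose field $v$ is Lipschitz in $x$, uniformly in $t$. Then there are $t_1\in[1,T]$ and two paths $\gamma_\pm$ starting at $x_0$ such that

$$
\gamma_+(t_1)-\gamma_-(t_1)=2\pi,\qquad
\frac14\int_0^{t_1}|\dot\gamma_\pm-v(\gamma_\pm,t)|^2dt\le\kappa H_\ell+\eta .
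$$

*Proof.* Rescaling time, assume $\kappa=1$. Let $S(x,t)$ be the least cost of reaching $x$ at time $t$. It is locally Lipschitz for $t>0$ and has minimum zero in $x$. Dynamic programming gives

$$
S_t+vS_x+S_x^2\le0\quad\text{a.e.} \tag{16}
$$

Its sublevel sets are intervals, since they are continuous images of balls of controls in $L^2$.

At each time, choose nested intervals $[x_-(g),x_+(g)]$ of length $g\ge0$, at whose endpoints $S$ takes a common value $s(g)$. Then $s$ is the increasing rearrangement of $S$, and $s(0)=0$. Write $x_\pm'=\pm(1\pm e)/2$, with $|e|\le1$.

For small $\delta>0$, define

$$
\Gamma(g)=\frac{2\sinh(g/2\ell)}{\sinh(\pi/\ell)},\qquad
\omega(g)=\frac1{\Gamma(\max(g,\delta))},\qquad
\Lambda(t)=\int_0^{2\pi}\omega\,s\,dg .
$$

Note that $\frac14\int_0^{2\pi}\Gamma=H_\ell$.

Since $\omega$ is nonincreasing, freezing the intervals at time $t$ gives an upper bound for $\Lambda$ at later times, by the Hardy–Littlewood inequality. Using (16) and changing variables, we obtain

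$$
\dot\Lambda+s(2\pi)\le\int_0^{2\pi}\Big\{s'+\omega s'\,[v(x_-)-v(x_+)]-\frac{4\omega s'^2}{1-e^2}\Big\}dg. \tag{17}
$$

Where $|e|=1$, we have $s'=0$ a.e., and the integrand is read as zero. The right side is affine in $\sigma$, so it suffices to bound it for a single point leader $y$.

Let $g_0\le2\pi$ be the first length at which the interval contains a lift of $y$. Put $\bar e=|e|$ below $g_0$ and $\bar e=1$ above it, and set

$$
z(g)=\frac12\int_g^{2\pi}\bar e\le\pi .
$$

At $g_0$, the midpoint of the interval is at distance $\pi-g_0/2$ from the antipode of $y$. The midpoint has derivative $e/2$. For $g<g_0$, that distance is therefore at most $z(g)$. Since $f^{FL}(x)=\sinh((\pi-x)/\ell)/\sinh(\pi/\ell)$ on $(0,2\pi)$,

$$
v(x_-)-v(x_+)\le\Gamma\cosh(z/\ell)\quad(g<g_0),\qquad
v(x_-)-v(x_+)\le0\quad(g>g_0).
$$

Now maximize the integrand of (17) over $s'\ge0$. The range $g<\delta$ contributes $O(\delta^2)$. For $g\ge\delta$, the maximum is at most $\frac14\Gamma(1-e^2)\cosh^4(z/2\ell)$ below $g_0$, and at most $\Gamma/16$ above it.

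We have $\cosh^4x\le1+\frac52x^2$ for $|x|\le\frac12$. Because $\ell\ge\pi$, both bounds are at most the nonnegative quantity

$$
\frac\Gamma4\Big[1-\frac34\bar e^2+\frac52\Big(\frac z{2\pi}\Big)^2\Big].
$$

By the Cauchy–Schwarz inequality and the monotonicity of $\Gamma$,

$$
\int_0^{2\pi}\Gamma z^2\le\frac14\int_0^{2\pi}(2\pi-g)\Big(\int_g^{2\pi}\Gamma\bar e^2\Big)dg
\le\frac{(2\pi)^2}8\int_0^{2\pi}\Gamma\bar e^2 .
$$

Since $\frac5{16}<\frac34$, we conclude that $\dot\Lambda+s(2\pi)\le H_\ell+C\delta^2$.

Finally, $\Lambda\ge0$, and at any fixed positive time it is bounded in terms of $\delta$ and $\|v\|_\infty$ alone. Integrating in time gives a bounded $t_1$ at which $s(2\pi)\le H_\ell+\eta$. The optimal paths to $x_\pm(2\pi)$ have the required properties. ∎

### B. Invariance of the Bound State

**Theorem 3 (Permanent swarm).** On the circle, assume (5), $\ell\ge\pi$ and $\kappa H_\ell+\theta<E$, with $w$ Morse or attractive. There is $R$ such that, for small $\varepsilon$, some smooth initial density has the following property. Under every leader motion and at all times, mass at least $1-D^3$ lies in a ball of radius $\varepsilon R$.

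*Proof.* Fix a small $\eta>0$. Choose $h<R_1<R$ with $U_*(R)-U_*(R_1)>E-\eta$. The initial density is $\mu_*$, mollified at scale $D$ and then contracted by the factor $\varepsilon$.

*Step 1: the center.* Let $\chi$ be a smooth odd field, equal to $x$ on $\mathcal B_1$ and supported in $\mathcal B_2$. Put $\chi_r(x)=r\chi(x/r)$ and $r_0=3\varepsilon R$. Define the center at scale $r$ by

$$
\int\chi_r(x-z_r(t))\,\rho(x,t)\,dx=0,
$$

and write $z=z_{r_0}$, with $z(0)=0$. Let $[0,T^*)$ be the maximal interval on which $z$ continues and

$$
p(t):=\rho\{|x-z(t)|>\varepsilon R\}\le D^3 .
$$

We work on this interval and prove that $p=o(D^3)$. The implicit function theorem then gives $T^*=\infty$.

For $r_0\le r\le1$, all but a mass $D^3$ lies where $\chi_r$ is linear. The implicit function theorem and (7) therefore give a branch $z_r$ with

$$
|z_r-z|\le CD^3r,\qquad |\partial_rz_r|+r|\partial_r^2z_r|\le CD^3,\qquad
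|\dot z_r|\le2\|v\|_\infty+CD^3/r. \tag{18}
$$

For the last bound, the integrand in (7) is at most $C/r$, and it vanishes when both points lie in the swarm.

*Step 2: the shape.* Let $\tilde\rho(y)=\varepsilon^d\rho(z+\varepsilon y)$. The drift is $O(1/\varepsilon)$, so (10) and the initial bound give $\tilde\rho\le CD^{-d}$. Since $p\le D^3$ and $\theta<\infty$,

$$
\mathcal F=\theta+\frac12\iint w(y-y')\,\tilde\rho(y)\tilde\rho(y')+o(1).
$$

By (8), $\mathcal F$ can increase only when $\int|J|^2/\rho\le\|v\|_\infty^2$. At such times the rescaled flux has $L^1$ norm $\varepsilon\|J\|_1=O(\varepsilon)$. Lemma 1(b) then gives $\mathcal F=\theta-E/2+o(1)$.

The same holds initially, so $\mathcal F\le\theta-E/2+o(1)$ throughout. By Lemma 1(a) and the centering condition, $\tilde\rho\to\mu_*$ weakly, uniformly in time.

*Step 3: the force outside the swarm.* Write $\varrho=|x-z|$. On any fixed shell $R_1\le\varrho/\varepsilon\le R'$, Step 2 gives

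$$
\varepsilon\nabla U=\nabla U_*+o(1). \tag{19}
$$

Choose $R'$ so large that, beyond radius $\varepsilon R'$, every follower of the swarm pulls inward. The other followers exert a force of at most $CD^3/\varepsilon$. This is at most $CD^2/\varrho$ when $\varrho\le C\varepsilon/D$.

At larger distances, apply Lemma 2(b) with $r=c\min(\varrho,D)$. For small $c$, (18) shows that the swarm stays out of the relevant cylinder. Altogether, for $\varepsilon R_1\le\varrho\le1$,

$$
-\nabla U\cdot\frac{x-z}\varrho\le\frac{CD^2}\varrho+CD,\qquad |\nabla U|\le\frac C\varrho. \tag{20}
$$

Also $|\nabla U|\le CD$ wherever $\varrho\ge D$.

*Step 4: approaching the swarm.* We claim that, for every small fixed $\delta>0$, a follower starting at any point and time comes within $\delta$ of $z$ in a time $T$ with probability at least

$$
e^{-(\kappa H_\ell+3\eta)/D}. \tag{21}
$$

Apply Lemma 6 to the mollification $v^\delta$ of $v$ at scale $\delta$. Lift the motion to $\mathbb R$, so that the starting point lies between two consecutive lifts of $z$. Since the two paths end $2\pi$ apart, one of them ends at or beyond the lift on its side. Say it is $\gamma_+$.

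The jump of $f^{FL}$ is upward, so $v(x')-v(x)\ge-C(x'-x)$ for $x'>x$. Add to the follower the drift

$$
a=\dot\gamma_+-v^\delta(\gamma_+,t)+K\delta+K\mathbf 1_{\{t\le\delta\}},
$$

with $K$ large and independent of $\delta$. Until the follower comes within $\delta$ of $z$, the interaction force is $O(D)$. Up to that moment, $X-\gamma_+$ has drift at least $3$ for $t\le\delta$. Afterwards it has positive drift whenever it lies in $[\delta,2\delta]$.

Suppose the noise stays below $\delta/4$, which has probability $1-o(1)$. Then $X-\gamma_+$ exceeds $2\delta$ at time $\delta$ and cannot return to $\delta$. So the follower must come within $\delta$ of $z$ by time $t_1$. The cost is at most $\kappa H_\ell+2\eta$ for small $\delta$, and Lemma 3(a) gives (21).

*Step 5: capture.* Let $\tau$ be the time needed to reach the core $\{\varrho\le\varepsilon R_1\}$. To remove the fast motion of the center, define $Y$ by

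$$
X=Y+z_{r(Y)}(t),\qquad r(Y)=(r_0^2+|Y|^2)^{1/2},\qquad |Y|\le\tfrac12 .
$$

By (18), this change of variables has Jacobian $I+O(D^3)$, second derivatives $O(D^3/r)$, and time derivative $O(1+D^3/r)$. By Itô's formula and (20), before time $\tau$ the process $|Y|$ has variance rate $2D(1+o(1))$ and drift at most

$$
C+\frac{(d-1+o(1))D}{|Y|}.
$$

After a time change, the one-dimensional comparison theorem [14] bounds $|Y|$ by a Bessel process with an added bounded drift. This process runs at speed $2D$ and has dimension $n=d+\eta'$, for any small fixed $\eta'>0$.

Say that it *succeeds* if it reaches $\varepsilon R_1/2$ before $1/2$. Without the added drift, the classical Bessel hitting estimates give the following.

- Starting below $2\delta$, it succeeds within time $\delta$ with probability at least $c\,\varepsilon^{(n-2)_+}e^{-C\delta/D}$.
- For $d=1$, starting below $2\varepsilon R$, it fails to succeed within time $s\le\delta$ with probability at most $C(\varepsilon/\sqrt{Ds})^{2-n}$.

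Let $P$ and $P_0$ be the probabilities of an event up to time $\delta$, with and without the added drift. Girsanov's theorem and Hölder's inequality give $P\le P_0^{1-\eta'}e^{C\delta/(\eta'D)}$, and the same with $P$ and $P_0$ exchanged. Also $\varepsilon^{-\eta'}\le e^{C\eta'/D}$, because $\theta<\infty$.

Choosing first $\eta'$ and then $\delta$ small, we obtain

$$
\mathbb P(\tau\le1)\ge\varepsilon^{(d-2)_+}e^{-\eta/D}\qquad\text{from }\varrho\le\delta, \tag{22}
$$

$$
\mathbb P(\tau>s)\le\varepsilon^{(2-d)_+}e^{\eta/D}s^{-1/2}\qquad\text{from }\varrho=\varepsilon R,\quad 0<s\le1. \tag{23}
$$

The second bound is trivial for $d\ge2$.

*Step 6: the balance.* By (21) and (22), a follower is captured in each period $T+1$ with probability at least $\varepsilon^{(d-2)_+}e^{-(\kappa H_\ell+4\eta)/D}$. Use (23) up to time $1$, and this bound afterwards. The probability of avoiding the core for a time $s$, starting from radius $\varepsilon R$, is then bounded by a function $q$ with

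$$
\int_0^\infty q\le C\varepsilon^{2-d}e^{(\kappa H_\ell+5\eta)/D}.
$$

Apply Lemma 3(b) to $(X-z)/\varepsilon$ in the time variable $t/\varepsilon^2$. By (18) and (19), its drift on the shell $[R_1,R]$ is $-\nabla U_*+o(1)$. Therefore

$$
p(t)\le e^{-(E-2\eta)/D}\Big(1+\varepsilon^{-2}\int_0^tq\Big)
\le\exp\Big(-\frac{E-\theta-\kappa H_\ell-8\eta}D\Big). \tag{24}
$$

For small $\eta$ this is $o(D^3)$, which completes the proof. ∎

**Remark 4 (Evaporation is necessarily slow).** Let $\theta<E$, and let $\kappa$ and $\ell$ be arbitrary. Using only (23) in (24) gives $p(t)\le(1+t)e^{-(E-\theta-4\eta)/D}$ on the circle. The swarm thus survives for a time $e^{(E-\theta-5\eta)/D}$ under every strategy. No fixed ratio of leaders to followers can break it up quickly.

## VI. Extension to Higher Dimensions

On $(\mathbb R/2\pi\mathbb Z)^d$, define the potentials by (2) with $n\in\mathbb Z^d$. This gives the leader kernel used in [1].

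**Theorem 4.** For every $d\ge1$ and $\ell>0$ there are constants $0<H_-\le H_+$, depending only on $d$ and $\ell$, such that the following hold under (5) for small $\varepsilon$.

1. If $M^LH_-+\theta>M^FE$, the target is herdable.
2. If $M^LH_++\theta<M^FE$, and $w$ is attractive or one-dimensional Morse, the target is not herdable.

*Proof.* Consider the potentials

$$
V_1=-\frac{\kappa H_-}2\sum_j\cos x_j,\qquad
V_2=\frac{\kappa H_-}2\Big(\cos x_1-\cos2x_1-\sum_{j\ge2}\cos x_j\Big).
$$

For small $H_-$, they are generated up to constants by positive leader densities. Their critical points are nondegenerate, and they satisfy (V1) and (V2) when $\kappa H_->b$. Theorem 2 gives the first statement.

In the proof of Theorem 3, only Step 4 uses $d=1$ and $\ell\ge\pi$. Replace it as follows. Let $z_1$ be the center at scale one, and let $\mathbf n$ be the unit vector from the follower toward $z_1$ at the starting time. Add the drift $-v(X,t)+\dot z_1+\kappa\mathbf n$.

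By (18), this drift has size at most $C_{d,\ell}\,\kappa$ for small $\varepsilon$. With probability $1-o(1)$, it brings the follower within $\delta$ of $z$ by time $\pi\sqrt d/\kappa$. Its cost is at most $\kappa H_+$, for a constant $H_+$ depending only on $d$ and $\ell$. So (21) holds with $H_+$ in place of $H_\ell$, and the rest of the proof is unchanged. ∎

**Remark 5.** For attractive potentials, Theorem 4 locates one transition exactly in every dimension. If $\theta\ge M^FE$, every fixed positive leader mass suffices. If $\theta<M^FE$, the required mass is comparable to $M^FE-\theta$.

## VII. Conclusions

For short-range interactions and weak noise, the leader mass needed for global density control is set by the binding energy of the followers, less the entropy they gain by evaporating. On the circle with $\ell\ge\pi$, the threshold is exact for the Morse family (3). Three static leader configurations suffice above it, and no leader motion succeeds below it.

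The results are asymptotic and concern the continuum model. They do not cover equality in the threshold, the range $D<\varepsilon^{1/4}$, or finite populations. The exact constant remains open for $\ell<\pi$ and for $d\ge2$, as does necessity for potentials with a repulsive core in $d\ge2$.

## Appendix

### A. Proof of Lemma 1

*Attractive potentials.* Here $w$ has a strict minimum at $0$, so $E=-w(0)$ and $\mu_*=\delta_0$. For (b), test the flux against a compactly supported field equal to $y$ near the support of $\mu$. By (7), the limit satisfies $\iint(y-z)\cdot\nabla w(y-z)\,d\mu\,d\mu=0$. Hence $\mu$ is a point mass.

*Morse potentials.* Put $r=1/\lambda_r>a=1/\lambda_a$. If $\zeta r\le a$, the Fourier transform of $w$ is nonnegative, so $E=0$. If $\zeta a\ge r$, then $w$ is attractive and $E=\zeta-1$. Assume from now on that $\zeta r>a$ and $r>\zeta a$.

Call a probability measure $\mu$ *stationary* if it is atomless and compactly supported, and $U=w*\mu$ has $U'=0$ on its support. We show that at most one such measure exists, up to translation. Write $U=P-\zeta Q$, where $P=e^{-r|\cdot|}*\mu$ and $Q=e^{-a|\cdot|}*\mu$.

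First, the support has no gaps. In a gap, split $P=P_-+P_+$ and $Q=Q_-+Q_+$ into the contributions from the two sides. The total force across the gap vanishes, so $rP_-P_+=\zeta aQ_-Q_+$. At a zero of $U'$ we also have $r(P_+-P_-)=\zeta a(Q_+-Q_-)$. Hence

$$
(rP)^2=\zeta^2a^2(Q_+-Q_-)^2+4r\zeta a\,Q_-Q_+>(\zeta aQ)^2,
$$

and so $U''=r^2P-\zeta a^2Q>0$ there. Thus $U'$ has at most one zero in the closed gap. But it vanishes at both ends, a contradiction.

The support is therefore an interval, say $[-h,h]$, on which $U$ equals a constant $-E'$. The equations $P''=r^2P-2r\mu$ and $Q''=a^2Q-2a\mu$ give

$$
Q''=-k^2(Q-Q_0),\qquad Q_0=\frac{rE'}{\zeta r-a},\qquad k^2=\frac{ar(\zeta r-a)}{r-\zeta a}.
$$

At $\pm h$ we have $Q'=\mp aQ$ and $P'=\mp rP$. These force $Q(\pm h)=rE'/(\zeta(r-a))$, and so $E'>0$. They also give $Q=Q_0+Q_1\cos ky$, with

$$
\cot kh=\frac{k(\zeta-1)}{\zeta r-a},\qquad |Q_1|=Q_0\sqrt{\frac a{\zeta r}} .
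$$

The density satisfies $2a\mu=a^2Q_0+(a^2+k^2)Q_1\cos ky$. Since $1+k^2/a^2\ge\zeta r/a>1$, this expression takes negative values over a full period. Hence $kh<\pi$, which determines $h$. Unit mass then gives $E'=(\zeta r-a)/(arh+a+r)$. This is the profile found in [10].

By [11], a lower semicontinuous even potential on $\mathbb R$ that is bounded, vanishes at infinity and is strictly increasing for large $y$ has a compactly supported minimizer, provided some measure has negative energy. That condition holds here because $\int w<0$.

The potential of a minimizer attains its minimum at every point of the support. Since $w'(0+)<0$, an atom would create a concave corner there, which is impossible. Every compactly supported minimizer is therefore stationary. This proves uniqueness, $E=E'$ and (9). For $y>h$,

$$
U_*'(y)=\zeta aQ(h)\big(e^{-a(y-h)}-e^{-r(y-h)}\big)>0,
$$

which completes (a).

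For (b), work in a fixed interval containing the support of $\mu$ in its interior. Put

$$
\Sigma_n(y)=-\iint_{y'<y<z}w'(z-y')\,\tilde\rho_n(y')\tilde\rho_n(z),
$$

and define $\Sigma$ from $\mu$ in the same way. Integrating the flux shows that $D_n\tilde\rho_n+\Sigma_n$ has oscillation $o(1)$. Now $D_n\tilde\rho_n\to0$ in $L^1$, and $\Sigma$ vanishes to the left of the support. Hence $\Sigma=0$ a.e., and $\sup\Sigma_n\le o(1)$.

Suppose $\mu$ has an atom of mass $m$ at $y$. Choose $y_n\to y$ bisecting the mass that converges to this atom. Then

$$
\Sigma_n(y_n)\to\tfrac12\big(\Sigma(y-)+\Sigma(y+)\big)+\tfrac14m^2(r-\zeta a)>0,
$$

a contradiction. So $\mu$ is atomless, and $U'\,d\mu=d\Sigma=0$. Thus $\mu$ is stationary, and is a translate of $\mu_*$. ∎
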